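\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\bm{1}}
\newcommand{\pto}{\overset{P}{\rightarrow}}
\newcommand{\dto}{\overset{D}{\rightarrow}}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

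\begin{document}

\title[A Short Proof for the Nearest Neighbor Test]{A Short Proof of Asymptotic
Normality for the Nearest Neighbor Test of Conditional Mean Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chatterjee, Niu, and Bhattacharya showed that a studentized nearest neighbor
statistic has a standard normal limit under conditional mean independence,
provided the response has more than eight moments. We give a short proof of
this theorem from first principles. Once the mean of the response is adjoined
to the graph as an extra vertex, the statistic becomes, up to negligible errors,
the sum of the coordinates of a vector divided by its Euclidean norm. A counting
argument, one truncated variance bound, and a martingale product then give the
limit. Neither Stein's method nor the Efron--Stein inequality is used. The proof
needs only four moments, and we show that the exponent four cannot be lowered.
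\end{abstract}

\maketitle

\section{Introduction}

A basic question in regression is whether the covariates $\bX\in\R^d$ have any
effect on the mean of a response $\bY\in\R^p$. Formally, one wishes to test
\begin{align}\label{eq:H0}
H_0:\ \E[\bY\mid\bX]=\E[\bY]\quad\text{almost surely}.
\end{align}
Chatterjee, Niu, and Bhattacharya \cite{CNB26} proposed to do so by averaging
inner products of responses along the edges of the nearest neighbor graph of the
covariates. Their central result, \cite[Theorem 4.1]{CNB26}, gives a standard
normal null limit for the studentized statistic, so that no resampling is
needed. It requires no density for $\bX$, and the conditional covariance of
$\bY$ may be discontinuous, unbounded, or singular. The proof conditions on the
covariates, applies the Berry--Esseen bound of Chen and Shao \cite{CS04} for
dependency graphs, and analyzes the variance estimator term by term with the
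Efron--Stein inequality. Earlier results of this type appear in
\cite{DGS20,CNB24}.

Martingales offer a classical alternative for quadratic statistics
\cite{Hall84,deJong87}. Closest to our setting, Kelejian and Prucha \cite{KP01}
prove a central limit theorem for linear-quadratic forms, and Liu et al.\
\cite{LZLTZ26} prove one for studentized products of held-out residuals on a
nearest neighbor graph. Both concern scalar errors with uniformly bounded
(conditional) moments, and both assume that the variance is not too small, so
they do not cover the theorem of \cite{CNB26}. Zhang \cite{Zhang21} treats
self-normalized locally dependent sums by Stein's method, with a different
normalizer. Martingales have also been used recently for rank estimators of
Sobol' indices \cite{CGP26} and for a sequential nearest neighbor two-sample
statistic \cite{DKK26}. We know of no proof of \cite[Theorem 4.1]{CNB26} other
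than the original one.

\subsection{Summary of Results}

The purpose of this paper is to give a simpler proof of that theorem, for the
same statistic and the same variance estimator.

\begin{itemize}
\item We prove the null limit assuming $\E\|\bY\|^4<\infty$ in place of
$\E\|\bY\|^{8+\delta}<\infty$ (Theorem \ref{thm:main}). No lemma of
\cite{CNB26} and no central limit theorem is taken for granted. Remark
\ref{rem:compare} compares the two proofs.

\item The same tools give consistency of the underlying estimator under two
moments (Proposition \ref{ppn:consistency}), and hence universal consistency of
the test (Corollary \ref{cor:test}).

\item The null limit can fail if only $q<4$ moments are assumed (Proposition
\ref{ppn:sharp}).
\end{itemize}

Theorem \ref{thm:main} is proved in Appendix \ref{sec:mainpf}, using two
classical facts whose short proofs are recalled in Appendix \ref{sec:technical}.
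Appendices \ref{sec:consistencypf} and \ref{sec:sharppf} treat the complements
and are not needed for the theorem. The convergence rates and the screening
results of \cite{CNB26} are not revisited.

\section{Testing Conditional Mean Independence with Four Moments}

Let $(\bY_1,\bX_1),\ldots,(\bY_n,\bX_n)$ be independent copies of $(\bY,\bX)$,
fix $K\ge1$, and take $n>K$. Write $\|\cdot\|$ for the Euclidean norm,
$\bmu=\E[\bY]$, and $\bar\bY=\frac1n\sum_u\bY_u$. We write $u\to v$ if $v\neq u$
and $\bX_v$ is one of the $K$ nearest neighbors of $\bX_u$, and
$u\leftrightarrow v$ if both $u\to v$ and $v\to u$. Ties may be broken by any
rule based on the covariates and on randomness independent of the sample. The
in-degree of $v$ is $\bar d_v=|\{u:u\to v\}|$. The statistic of \cite{CNB26} and
its variance estimator are
\begin{align}
T_n&=\frac1{nK}\sum_{u\to v}\bY_u^\top\bY_v
      -\frac1{n(n-1)}\sum_{u\ne v}\bY_u^\top\bY_v,\label{eq:Tn}\\
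\hat\sigma_n^2&=\frac1{nK^2}\sum_{u\ne v}
   \big((\bY_u-\bar\bY)^\top(\bY_v-\bar\bY)\big)^2
   \big(\one\{u\to v\}+\one\{u\leftrightarrow v\}\big)\nonumber\\
&\qquad+\frac1n\sum_{v=1}^n\Big(\frac{\bar d_v}K-1\Big)^2
   \big(\bar\bY^\top(\bY_v-\bar\bY)\big)^2,\label{eq:sigma}
\end{align}
where the double sums run over ordered pairs in $\{1,\ldots,n\}$.

\begin{assumption}\label{ass}
The law of $\bX$ has no atoms, and $\bY$ is not almost surely constant.
\end{assumption}

The condition on $\bY$ is a standing assumption of \cite{CNB26}. The condition
on $\bX$ follows from their Assumption 3.1, that $\|\bX_1-\bX_2\|$ has a
continuous law, since an atom would give $\P(\bX_1=\bX_2)>0$. Thus the next
result contains \cite[Theorem 4.1]{CNB26}. Here $\Phi$ is the $N(0,1)$
distribution function.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\E\|\bY\|^4<\infty$. Under $H_0$, we have
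$\P(\hat\sigma_n>0)\to1$ and
\begin{align*}
\sup_{z\in\R}\Big|\P\Big(\frac{\sqrt n\,T_n}{\hat\sigma_n}\le z\Big)-\Phi(z)\Big|\to0 .
\end{align*}
\end{theorem}

The proof, in Appendix \ref{sec:mainpf}, has three steps.

\begin{itemize}
\item[(1)] We exhibit a vector $\bxi$ whose coordinate sum is $nT_n+O_P(1)$ and
whose norm is $\sqrt n\,\hat\sigma_n+O_P(1)$ (Lemma \ref{lm:vector}).

\item[(2)] By counting edges inside one compact set, we show that the
conditional variance of the coordinate sum, given the covariates, is at least of
order $n$ (Lemma \ref{lm:lower}).

\item[(3)] Revealing the responses one at a time makes this sum a martingale.
One law of large numbers (Lemma \ref{lm:lln}) shows that its quadratic variation
and $\|\bxi\|^2$ are both close to the conditional variance, and that its
increments are small. This gives the normal limit.
\end{itemize}

\begin{remark}\label{rem:compare}
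From \cite{CNB26} we keep the conditioning on the covariates, the splitting of
$T_n$ into linear and quadratic parts, and the trace formula for the variance of
an edge term. The proof there consists of two propositions and six lemmas
(Appendix D), supported by three technical lemmas (Appendix G). Its three main
tasks are simplified as follows.
\begin{itemize}
\item \emph{Studentization.} There, $\hat\sigma_n^2$ is expanded into five terms
and a remainder, which are estimated separately. Here $\hat\sigma_n$ is a norm,
so the triangle inequality replaces $\bar\bY$ by $\bmu$ in one step.
\item \emph{Nondegeneracy.} There, one finds the limiting mean of a functional
of the random graph and then proves concentration by resampling the covariates.
Here a deterministic inequality leaves only two binomial counts. We never need
to know how the graph changes when a point is moved.
\item \emph{Normal approximation.} The Chen--Shao theorem is replaced by the
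product argument of McLeish \cite{McLeish74}, which takes one paragraph (Lemma
\ref{lm:mcleish}). The martingale is the usual one for quadratic forms
\cite{Hall84,deJong87,KP01}.
\end{itemize}
\end{remark}

Lemma \ref{lm:lln} also applies away from the null, and yields the following.

\begin{proposition}\label{ppn:consistency}
If Assumption \ref{ass} holds and $\E\|\bY\|^2<\infty$, then
$T_n\pto\E\|\E[\bY\mid\bX]-\bmu\|^2$.
\end{proposition}

Dividing by $\frac1{n-1}\sum_u\|\bY_u-\bar\bY\|^2$ gives the consistency of the
Sobol' index estimator, proved in \cite[Theorem 3.1]{CNB26} under $4+\delta$
moments. We also recover \cite[Corollary 4.1]{CNB26}.

\begin{corollary}\label{cor:test}
Let Assumption \ref{ass} hold, let $\E\|\bY\|^4<\infty$, and fix
$\alpha\in(0,1)$. The probability that
$\sqrt n\,|T_n|>\Phi^{-1}(1-\alpha/2)\,\hat\sigma_n$ tends to $\alpha$ if $H_0$
holds, and to $1$ otherwise.
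\end{corollary}

Finally, the moment exponent in Theorem \ref{thm:main} is the best possible.

\begin{proposition}\label{ppn:sharp}
Let $d=p=K=1$, $2\le q<4$, and $1/4<\theta<1/q$. Let $X$ be uniform on $(0,1)$
and $Y=\varepsilon X^{-\theta}$, where $\varepsilon$ is an independent uniform
sign. Then Assumption \ref{ass} and $H_0$ hold and $\E|Y|^q<\infty$, but
$\sqrt n\,T_n/\hat\sigma_n$ does not converge in law to $N(0,1)$.
\end{proposition}

\begin{thebibliography}{99}

\bibitem{CNB24} A.~Chatterjee, Z.~Niu, and B.~B. Bhattacharya. A kernel-based
conditional two-sample test using nearest neighbors (with applications to
calibration, regression curves, and simulation-based inference).
arXiv:2407.16550, 2024.

\bibitem{CNB26} A.~Chatterjee, Z.~Niu, and B.~B. Bhattacharya. Conditional mean
independence, global sensitivity analysis, and variable screening using nearest
neighbor graphs. arXiv:2607.04692, 2026.

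\bibitem{CS04} L.~H.~Y. Chen and Q.-M. Shao. Normal approximation under local
dependence. \emph{Ann. Probab.}, 32:1985--2028, 2004.

\bibitem{CGP26} R.~Chhaibi, F.~Gamboa, and C.~Pellegrini. A martingale approach
to fluctuations of rank estimators in sensitivity analysis. arXiv:2603.22611,
2026.

\bibitem{DGS20} N.~Deb, P.~Ghosal, and B.~Sen. Measuring association on
topological spaces using kernels and geometric graphs. arXiv:2010.01768, 2020.

\bibitem{deJong87} P.~de Jong. A central limit theorem for generalized quadratic
forms. \emph{Probab. Theory Related Fields}, 75:261--277, 1987.

\bibitem{DKK26} H.~Dette, R.~R. Kanekar, and M.~Kroll. A graph based two-sample
test using martingales. arXiv:2612.40900, 2026.

\bibitem{Hall84} P.~Hall. Central limit theorem for integrated square error of
multivariate nonparametric density estimators. \emph{J. Multivariate Anal.},
14:1--16, 1984.

\bibitem{KP01} H.~H. Kelejian and I.~R. Prucha. On the asymptotic distribution
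of the Moran $I$ test statistic with applications. \emph{J. Econometrics},
104:219--257, 2001.

\bibitem{LZLTZ26} M.~Liu, Q.~Zhu, J.~Liao, L.~Tian, and D.~Zhou. Graph-based
testing of conditional mean independence with applications to large language
model evaluation. arXiv:2611.01773, 2026.

\bibitem{McLeish74} D.~L. McLeish. Dependent central limit theorems and
invariance principles. \emph{Ann. Probab.}, 2:620--628, 1974.

\bibitem{Stone77} C.~J. Stone. Consistent nonparametric regression.
\emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem{Zhang21} Z.-S. Zhang. Berry--Esseen bounds for self-normalized sums of
local dependent random variables. arXiv:2104.03683, 2021.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:mainpf}

Assumption \ref{ass} is in force from now on. Let $\cF_0$ be generated by
$\bX_1,\ldots,\bX_n$ and the tie-breaking randomness, and write
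$\E_0=\E[\,\cdot\mid\cF_0]$. Given $\cF_0$, the graph is fixed and the vectors
$\bZ_v=\bY_v-\bmu$, $1\le v\le n$, are independent. Under $H_0$ they also satisfy
$\E_0\bZ_v=0$. Put
\[
N[v]=\{v\}\cup\{u:u\to v\text{ or }v\to u\}\subseteq\{1,\ldots,n\}.
\]
Then $u\in N[v]$ if and only if $v\in N[u]$, and $|N[v]|\le\Delta$ for a
constant $\Delta=\Delta(d,K)\geq 2$ (Lemma \ref{lm:degree}).

Now adjoin a vertex $0$ carrying the vector $\bZ_0=\bmu$, and define
$\bxi=(\xi_{uv})_{0\le u<v\le n}$ by
\begin{align*}
\xi_{uv}=w_{uv}\,\bZ_u^\top\bZ_v,\qquad
w_{uv}=\begin{cases}
\big(\one\{u\to v\}+\one\{v\to u\}\big)/K&\text{if }u\ge1,\\
\bar d_v/K-1&\text{if }u=0.
\end{cases}
\end{align*}
The weights are $\cF_0$-measurable, $|w_{uv}|\le\Delta$, and each vertex other
than $0$ lies in at most $\Delta$ pairs of nonzero weight. We use three lemmas,
proved in Appendices \ref{sec:vectorpf}--\ref{sec:llnpf}. None of them requires
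$H_0$.

\begin{lemma}\label{lm:vector}
If $\E\|\bY\|^2<\infty$, then $nT_n=\sum_{u<v}\xi_{uv}+O_P(1)$ and
$\sqrt n\,\hat\sigma_n=\|\bxi\|+O_P(1)$.
\end{lemma}

\begin{lemma}\label{lm:lower}
Let $\E\|\bY\|^2<\infty$ and $s_n^2=\E_0\|\bxi\|^2$. There is $c>0$ such that
$\P(s_n^2\ge cn)\to1$.
\end{lemma}

\begin{lemma}\label{lm:lln}
Fix $\psi:\R^p\to[0,\infty)$ with $\E\psi(\bY)<\infty$. For each $n$, let
$U_1,\ldots,U_n$ be random variables such that, given $\cF_0$, $U_v$ is a
function of $(\bY_u)_{u\in N[v]}$, and $|U_v|\le\max_{u\in N[v]}\psi(\bY_u)$.
Then
\begin{align*}
\E\Big|\sum_{v=1}^n(U_v-\E_0U_v)\Big|=o(n)
\qquad\text{and}\qquad \E\max_v|U_v|=o(n).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $1\le v\le n$, set
\[
D_v=\sum_{u=0}^{v-1}\xi_{uv}=\bZ_v^\top\sum_{u=0}^{v-1}w_{uv}\bZ_u,
\qquad Q_v=\sum_{u=0}^{v-1}\xi_{uv}^2 .
\]
Under $H_0$, the $D_v$ are martingale differences for
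$\cF_v=\sigma(\cF_0,\bY_1,\ldots,\bY_v)$. For $0\le u<u'<v$, integrating out
$\bZ_{u'}$ gives $\E_0[\xi_{uv}\xi_{u'v}]=0$. Hence
$\sum_v\E_0D_v^2=\sum_v\E_0Q_v=s_n^2$. Moreover,
\begin{align}\label{eq:envelope}
\max\{D_v^2,Q_v\}\le\Big(\sum_{u=0}^{v-1}|\xi_{uv}|\Big)^2
\le\max_{u\in N[v]}\psi(\bY_u),
\qquad\psi(\by)=\Delta^4\big(\|\by-\bmu\|+\|\bmu\|\big)^4 .
\end{align}
So Lemma \ref{lm:lln} applies to $U_v=Q_v$ and to $U_v=D_v^2$, and gives
\begin{align}\label{eq:three}
\|\bxi\|^2=s_n^2+o_P(n),\qquad\sum_vD_v^2=s_n^2+o_P(n),\qquad\E\max_vD_v^2=o(n).
\end{align}

Let $\rho_n=\max\{s_n,\sqrt{cn}\}$, with $c$ from Lemma \ref{lm:lower}, so that
$\P(\rho_n=s_n)\to1$. Since $\rho_n$ is $\cF_0$-measurable, the $x_v=D_v/\rho_n$
are again martingale differences. By \eqref{eq:three}, $\sum_vx_v^2\pto1$ and
$\E\max_vx_v^2\to0$, so $\sum_vx_v\dto N(0,1)$ by Lemma \ref{lm:mcleish}. Also
$\|\bxi\|/\rho_n\pto1$. Lemma \ref{lm:vector} now shows that
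$\P(\hat\sigma_n>0)\to1$ and
\[
\frac{\sqrt n\,T_n}{\hat\sigma_n}=\frac{nT_n/\rho_n}{\sqrt n\,\hat\sigma_n/\rho_n}
=\frac{\sum_vx_v+o_P(1)}{1+o_P(1)}\dto N(0,1).
\]
The distribution functions converge uniformly because $\Phi$ is continuous.
\end{proof}

\subsection{Proof of Lemma \ref{lm:vector}}\label{sec:vectorpf}

Let $\bar\bZ=\bar\bY-\bmu$. Both $n\|\bar\bZ\|^2$ and
$\frac1n\sum_{v=1}^n\|\bZ_v\|^2$ have mean $\E\|\bY-\bmu\|^2$, so both are
$O_P(1)$. Substitute $\bY_v=\bZ_v+\bmu$ in \eqref{eq:Tn} and multiply by $n$.
The constant terms cancel, and $\bmu^\top\bZ_v$ has coefficient
$(1+\bar d_v/K)-2=w_{0v}$. Thus
\[
nT_n=\sum_{u<v}\xi_{uv}-\frac{n^2\|\bar\bZ\|^2-\sum_{v=1}^n\|\bZ_v\|^2}{n-1}
=\sum_{u<v}\xi_{uv}+O_P(1).
\]

Next, define $\hat\bxi$ as $\bxi$, but with $\bZ_0$ replaced by $\bar\bY$ and
$\bZ_v$ by $\bY_v-\bar\bY$ for $v\geq1$. For $u\ge1$ we have
$K^2w_{uv}^2=\one\{u\to v\}+\one\{v\to u\}+2\cdot\one\{u\leftrightarrow v\}$, so
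\eqref{eq:sigma} says exactly that $\sqrt n\,\hat\sigma_n=\|\hat\bxi\|$. Each of
$\bZ_0,\ldots,\bZ_n$ has moved by $\pm\bar\bZ$, whence
$|\hat\xi_{uv}-\xi_{uv}|\le|w_{uv}|\,\|\bar\bZ\|\,(\|\bZ_u\|+\|\bZ_v\|+\|\bar\bZ\|)$.
By the triangle inequality,
\[
\big(\|\hat\bxi\|-\|\bxi\|\big)^2\le\|\hat\bxi-\bxi\|^2
\le3\Delta^3\|\bar\bZ\|^2\sum_{v=1}^n\big(\|\bZ_v\|^2+\|\bmu\|^2+\|\bar\bZ\|^2\big),
\]
and the right side is $O_P(1)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lm:lower}}\label{sec:lowerpf}

Let $h(\bx)=\E[(\bY-\bmu)(\bY-\bmu)^\top\mid\bX=\bx]$. For distinct $u,v\ge1$ we
have $\Tr(h(\bX_u)h(\bX_v))=\E_0(\bZ_u^\top\bZ_v)^2\ge0$. Therefore
\begin{align}\label{eq:trace}
s_n^2\ge\frac1{K^2}\sum_{u\to v}\Tr\big(h(\bX_u)h(\bX_v)\big).
\end{align}
Since $\bY$ is not constant, the support of the law of $h(\bX)$ contains a
symmetric matrix $H\ne0$. By inner regularity, there is a compact set
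$A\subset\R^d$ with $a=\P(\bX\in A)>0$ on which $\|h-H\|_F\le\|H\|_F/4$, where
$\|\cdot\|_F$ is the Frobenius norm. By Cauchy--Schwarz, each edge with both ends
in $A$ contributes at least $b=(1-\frac14-\frac14-\frac1{16})\|H\|_F^2>0$ to the
sum in \eqref{eq:trace}.

To count these edges, take $r>0$ so small that the shell
$B=\{\bx:0<\operatorname{dist}(\bx,A)\le r\}$ has $\P(\bX\in B)\le a/(2\Delta)$.
Partition $A$ into finitely many pieces, say $m$, of diameter at most $r$. Let
$n_A$ and $n_B$ be the numbers of sample points in $A$ and $B$. At most $m$
sample points in $A$ are alone in their piece. Each of the others sends an edge
to a point within distance $r$, hence to a point of $A\cup B$. At most
$\Delta n_B$ edges end in $B$. Consequently,
\[
K^2s_n^2\ge b\,(n_A-m-\Delta n_B).
\]
By the law of large numbers, $(n_A-m-\Delta n_B)/n\pto a-\Delta\P(\bX\in B)\ge a/2$.
The lemma follows with $c=ab/(3K^2)$. \hfill$\Box$

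\subsection{Proof of Lemma \ref{lm:lln}}\label{sec:llnpf}

Fix $M>0$, and let $U_v'=U_v\one\{|U_v|\le M\}$ and
$\tau(M)=\E[\psi(\bY)\one\{\psi(\bY)>M\}]$. Since each $u$ lies in at most
$\Delta$ of the sets $N[v]$,
\[
\E\sum_v|U_v-U_v'|\le\E\sum_v\sum_{u\in N[v]}\psi(\bY_u)\one\{\psi(\bY_u)>M\}
\le n\Delta\tau(M).
\]
Given $\cF_0$, the variables $U_u'$ and $U_v'$ are independent unless $N[u]$
meets $N[v]$, which for each $v$ happens for at most $\Delta^2$ indices $u$. So
$\sum_vU_v'$ has conditional variance at most $n\Delta^2M^2$. It follows that
\[
\E\Big|\sum_v(U_v-\E_0U_v)\Big|\le\sqrt n\,\Delta M+2n\Delta\tau(M),
\qquad\E\max_v|U_v|\le M+n\Delta\tau(M).
\]
Divide by $n$, let $n\to\infty$, and then let $M\to\infty$. \hfill$\Box$

\section{Proofs of Proposition \ref{ppn:consistency} and Corollary \ref{cor:test}}
\label{sec:consistencypf}

\subsection{Proof of Proposition \ref{ppn:consistency}}

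Let $g(\bx)=\E[\bY\mid\bX=\bx]$. For $f:\R^d\to\R^p$, put
\[
J_n(f)=\frac1{nK}\sum_{v\to u}f(\bX_v)^\top f(\bX_u),\qquad
\|f\|_n^2=\frac1n\sum_v\|f(\bX_v)\|^2 .
\]
Lemma \ref{lm:lln}, with $U_v=\frac1K\sum_{u:v\to u}\bY_v^\top\bY_u$ and
$\psi(\by)=\|\by\|^2$, shows that the first average in \eqref{eq:Tn} is
$J_n(g)+o_P(1)$. The second tends to $\|\bmu\|^2$ by the law of large numbers.
It remains to show that $J_n(g)\pto\E\|g(\bX)\|^2$, which we do by the
approximation argument of Stone \cite{Stone77}.

Let $f$ be continuous with compact support and modulus of continuity $\omega$.
Partition its support into $m$ pieces of diameter at most $r$. A sample point
whose piece contains more than $K$ sample points has its $K$ nearest neighbors
within distance $r$. Hence
\[
\big|J_n(f)-\|f\|_n^2\big|\le\|f\|_\infty\,\omega(r)+2Km\|f\|_\infty^2/n ,
\]
and since $r$ is arbitrary, $J_n(f)\pto\E\|f(\bX)\|^2$. By Cauchy--Schwarz and
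the degree bound,
\[
|J_n(g)-J_n(f)|\le\sqrt\Delta\,\|g-f\|_n\big(\|g\|_n+\|f\|_n\big).
\]
The empirical norms converge to the norms in $L^2(P_{\bX})$, where $P_{\bX}$ is
the law of $\bX$. As such $f$ are dense in that space, the claim follows.
\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:test}}

Under $H_0$, apply Theorem \ref{thm:main}. Otherwise $T_n$ has a positive limit
by Proposition \ref{ppn:consistency}. The bound \eqref{eq:envelope} does not use
$H_0$, and gives $\|\bxi\|^2\le\Delta\sum_u\psi(\bY_u)=O_P(n)$. Hence
$\hat\sigma_n=O_P(1)$ by Lemma \ref{lm:vector}, while
$\sqrt n\,|T_n|\pto\infty$. \hfill$\Box$

\section{Proof of Proposition \ref{ppn:sharp}}\label{sec:sharppf}

Only the last assertion needs proof. Here $\bmu=0$, so the nonzero coordinates of
$\bxi$ are $\xi_e=w_e\varepsilon_u\varepsilon_v(X_uX_v)^{-\theta}$, where
$e=\{u,v\}$ is an edge of the undirected graph and $w_e\in\{1,2\}$. This graph is
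contained in the path through the ordered sample. Hence, given $\cF_0$, the signs
of the $\xi_e$ are independent and uniform, and the numbers
$c_e=|\xi_e|/\|\bxi\|$ are fixed. Let $W_n=\sum_e\xi_e/\|\bxi\|$. As
$\E W_n^2=1$ and $\|\bxi\|^2\ge n/2$, Lemma \ref{lm:vector} gives
$\sqrt n\,T_n/\hat\sigma_n=W_n+o_P(1)$. Since
$0<\cos x\le\exp(-x^2/2-x^4/12)$ on $[0,1]$,
\begin{align}\label{eq:cos}
\E\cos W_n=\E\prod_e\cos c_e\le\exp(-1/2)\,\E\exp\big(-\max_ec_e^4/12\big).
\end{align}

For $\delta>0$, the probability that some $X_u$ is below $\delta/n$ is at most
$\delta$, while
\[
\E\sum_uX_u^{-4\theta}\one\{X_u\ge\delta/n\}\le\frac{\delta^{1-4\theta}}{4\theta-1}\,n^{4\theta}.
\]
Thus $\|\bxi\|^2\le4\sum_uX_u^{-4\theta}=O_P(n^{4\theta})$. The two smallest
sample points $X_{(1)}<X_{(2)}$ form an edge with
$|\xi_e|\ge X_{(2)}^{-2\theta}$, and $\E X_{(2)}=2/(n+1)$. Therefore
$1/\max_ec_e\le\|\bxi\|X_{(2)}^{2\theta}=O_P(1)$. By \eqref{eq:cos},
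$\limsup_n\E\cos W_n<\exp(-1/2)$, which rules out a standard normal limit.
\hfill$\Box$

\section{Technical Lemmas}\label{sec:technical}

Both facts below are classical. The first is the cone argument of Stone
\cite{Stone77}, and the second, with its proof, is due to McLeish
\cite{McLeish74}.

\begin{lemma}\label{lm:degree}
If the law of $\bX$ has no atoms, then almost surely
$|N[v]|\le\Delta:=1+K+\gamma_dK$ for all $v$, where $\gamma_d$ depends only on
$d$.
\end{lemma}

\begin{proof}
The sample points are almost surely distinct. Cover $\R^d$ by $\gamma_d$ cones
with apex $\bX_v$, in each of which any two directions make an angle less than
$\pi/3$. Suppose one cone contains $K+1$ points $\bX_u$ with $u\to v$. By the law
of cosines, one of these that is farthest from $\bX_v$ is strictly closer to each
of the other $K$ than to $\bX_v$, a contradiction. So $\bar d_v\le\gamma_dK$.
\end{proof}

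\begin{lemma}\label{lm:mcleish}
For each $n$, let $x_1,\ldots,x_n$ be real martingale differences. If
$\sum_vx_v^2\pto1$ and $\E\max_vx_v^2\to0$, then $S_n=\sum_vx_v\dto N(0,1)$.
\end{lemma}

\begin{proof}
Replace each $x_v$ by $x_v\one\{\sum_{u<v}x_u^2\le2\}$. This preserves the
hypotheses, and changes $S_n$ with probability tending to $0$. Fix $t\in\R$, and
let $\Pi_k=\prod_{v\le k}(1+itx_v)$. The squares preceding the last nonzero $x_v$
sum to at most $2$, and $|1+iy|\le e^{y^2/2}$ for real $y$, so
$|\Pi_k|\le e^{t^2}(1+|t|\max_v|x_v|)$. Thus $(\Pi_k)$ is a martingale with mean
$1$, bounded in $L^2$ uniformly in large $n$. For real $y$ we have
$1+iy=\exp(iy+y^2/2+R(y))$ with $|R(y)|\le|y|^3$. Since
$\sum_v|x_v|^3\le\max_v|x_v|\sum_vx_v^2\pto0$, it follows that
$\Pi_n-e^{t^2/2}e^{itS_n}\to0$ in probability, and hence in $L^1$. Taking
expectations gives $\E e^{itS_n}\to e^{-t^2/2}$.
\end{proof}

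\end{document}
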